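\documentclass[oneside,reqno,11pt]{amsart}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theoremst}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\sca}[2]{\langle #1 | #2\rangle}
\newcommand{\nr}[1]{\left\Vert #1\right\Vert}
\newcommand{\abs}[1]{\left\vert #1\right\vert}
\newcommand{\Rsp}{\mathbb{R}}
\newcommand{\Wass}{\mathrm{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Prob}{\mathcal{P}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Stability of optimal transport maps by second differences]
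{Quantitative stability of optimal transport maps\\ by second differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of M\'erigot, Delalande and Chazal
that the optimal transport map from the uniform measure on a convex body is
a bi-H\"older function of the target measure, with an exponent independent
of the dimension. The proof adds three instances of the Fenchel--Young
inequality and integrates a second difference, which telescopes. Its only
input from optimal transport is Brenier's theorem. It applies to every
bounded source density with compact support, and gives the exponent $1/4$
for the $1$-Wasserstein distance, which is known to be optimal.
\end{abstract}

\maketitle

\section{Introduction}

A probability measure can be represented by the optimal transport map that
sends a fixed reference density onto it. These maps belong to a Hilbert
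space, so that linear methods of data analysis become available for images
and point clouds \cite{LOT}. To justify this representation, one has to
compare the distance between two maps with the Wasserstein distance between
their targets. M\'erigot, Delalande and Chazal \cite{MDC} obtained the
first comparison valid for arbitrary targets in a compact set with an
exponent that does not depend on the dimension. Their theorem has since
been sharpened and reproved in several ways. The purpose of this note is to
derive it from one pointwise inequality and one integral in one variable.

\subsection{Optimal transport and Monge maps}
Let $\X,\Y\subset\Rsp^d$ be compact, let $\rho$ be a probability density on
$\X$, and let $\Prob(\Y)$ be the set of probability measures on $\Y$. We
use Brenier's theorem in the following form (\cite{Brenier}, see also
\cite[Theorem 2.12]{Villani}). For every $\mu\in\Prob(\Y)$, the cost
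$\int\nr{x-T(x)}^2\dd\rho(x)$ has a $\rho$-a.e.\ unique minimizer $T_\mu$
among the maps $T$ that push $\rho$ forward to $\mu$. Moreover, there is a
convex function $u_\mu:\Rsp^d\to\Rsp\cup\{+\infty\}$, finite and
differentiable $\rho$-a.e., such that $T_\mu=\nabla u_\mu$ $\rho$-a.e.
As in \cite{MDC}, we call $T_\mu$ the \emph{Monge map}, and
$\mu\mapsto T_\mu\in\LL^2(\rho,\Rsp^d)$ the \emph{Monge embedding}.

\subsection{Contributions}
We give a new proof of the following statement, in which $\Wass_p$ is the
Wasserstein distance and $\nr{\cdot}_\TV$ the total variation norm.

\begin{theoremst}[Theorem~\ref{th:maps}]
Assume that $\rho$ is bounded. For all $\mu,\nu\in\Prob(\Y)$,
\[
\Wass_2(\mu,\nu)\leq\nr{T_\mu-T_\nu}_{\LL^2(\rho)}
\leq C\,\Wass_1(\mu,\nu)^{1/4},
\]
where $C$ depends only on $d$, $\X$, $\Y$ and $\nr{\rho}_\infty$. After
increasing $C$, the right-hand side can be replaced by
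$C\,\Wass_p(\mu,\nu)^{2/15}$ for any $p\geq1$, or by
$C\nr{\mu-\nu}_\TV^{1/5}$.
\end{theoremst}

The main theorem of \cite{MDC}, stated in its introduction and as its
Theorem~3.1, is the case of the exponents $2/15$ and $1/5$, with
$\rho\equiv1$ on a convex set of unit volume. The exponent $1/4$ for
bounded densities is due to M\'erigot \cite{Mer}; what is new here is the
proof.

The argument is as follows. Let $\phi_\mu$ be the Brenier potential of
$\mu$, and let $v=\psi_\mu-\psi_\nu$ be the difference of the dual
potentials. For $\rho$-a.e.\ $x$ and every $h\in\Rsp^d$, the
Fenchel--Young inequality gives
\[
\abs{\sca{h}{T_\nu(x)-T_\mu(x)}}\leq
\big[v(T_\nu(x))-v(T_\mu(x))\big]
+\big[\phi_\mu(x+h)+\phi_\mu(x-h)-2\phi_\mu(x)\big].
\]
We integrate in $x$, \emph{keeping $h$ fixed}. The first bracket gives
$\int v\dd(\nu-\mu)=O(\Wass_1)$. The second telescopes along the lines
parallel to $h$ and gives $O(\nr{h}^2)$. Taking $h$ of length
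$\Wass_1^{1/2}$ along each coordinate axis bounds $T_\nu-T_\mu$ by
$O(\Wass_1^{1/2})$ in $\LL^1$, hence by $O(\Wass_1^{1/4})$ in $\LL^2$.

\begin{remark}[Potentials]
In \cite{MDC}, most of the work goes into the stability of the dual
potentials. Our proof does not need that result. It can nevertheless be
recovered from the same inequality, as we show in
Theorem~\ref{th:potentials}.
\end{remark}

\subsection{Related work on quantitative stability}
The use of $\int v\dd(\nu-\mu)$ as an intermediate quantity is standard. It
goes back to an argument of Ambrosio for Lipschitz maps, reported in
\cite{Gigli}, and appears in \cite{Berman} and \cite[\S2.3]{MDC}. The
proofs we know for general targets follow three routes.

The first route goes through the stability of potentials. In \cite{MDC}
this involves a discretization of the targets, the derivative of the
volumes of Laguerre cells, a discrete Poincar\'e inequality and the
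Brunn--Minkowski inequality. An interpolation inequality for convex
functions then leads from potentials to maps. Delalande and M\'erigot
\cite{DM} use the Brascamp--Lieb inequality and reach $\Wass_1^{1/6}$;
see \cite{LM} for more general sources. The same route gives the sharp
bound $\Wass_2^{1/3}$ for uniform sources on convex bodies
\cite{OpenAI,LMa}, which we do not reprove.

The second route is that of M\'erigot \cite{Mer}; see also
\cite{CPP,Ford,Ruan}. It is the closest to ours, and we describe it from
Ford's account. Testing the Fenchel--Young inequality at distance $\eta$
from $x$, in the direction of $y-\nabla\phi(x)$, gives
\cite[Lemma 2.4]{Ford}
\[
\nr{y-\nabla\phi(x)}\leq
\frac{\phi(x)+\phi^*(y)-\sca{x}{y}}{\eta}
+\diam\partial\phi(\overline B(x,\eta)).
\]
The difficulty is then to show that the last term has integral $O(\eta)$.
This is a regularity theorem for convex functions, which originates in the
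covering estimates of Carlier, Delalande and M\'erigot \cite{CDM}. Its
proof in \cite[Lemma 2.1 and Theorem 2.2]{Ford} combines an interior
gradient estimate, the Poincar\'e inequality in $\mathrm{BV}$, a comparison
of the Hessian measure with the Laplacian, and a mollification. We keep from
this route the displaced test point and the final optimization over the
scale. Our observation is that the displacement need not depend on $x$. The
error is then a second difference, which is linear in $\phi$, and the
regularity theorem is no longer needed.

The third route, due to Wang and Wang \cite{WW}, applies Ambrosio's
argument to the Moreau envelope of the potential. The regularization error
is estimated by differentiating a Hamilton--Jacobi equation and integrating
by parts against a $\mathrm{BV}$ density, and the targets are compared by
gluing couplings. They also outline a variant with the heat semigroup
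\cite[Remark 11]{WW}, whose error estimate is a Gaussian-averaged
counterpart of our Lemma~\ref{lem:telescope}. The proof below uses no
regularized potential, no strong convexity and no gluing. On the other
hand, \cite{Ford,Ruan,WW} treat singular or unbounded settings that we do
not consider, and \cite{WW} obtains better constants in high dimension.

Finally, trading a first-order error against a second difference is the
classical proof of Landau's inequality, and the restriction of convex
functions to lines is already used for the interpolation inequality of
\cite{DM}.

\section{Known properties of Monge maps and their potentials}

The facts in this section are standard, and we recall their proofs for
completeness.

\subsection{Assumptions and notations}
The compact sets $\X$ and $\Y$ lie in closed balls centered at the origin,
of radii $M_\X>0$ and $M_\Y>0$, and the density $\rho$ is bounded. Neither
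set has to be convex. A target set that is only bounded can be replaced by
its closure.

\begin{definition}[Potentials]
Given $\mu\in\Prob(\Y)$, fix a Borel set $\X_\mu\subseteq\X$ of full
$\rho$-measure on which $u_\mu$ is finite and differentiable, with
$T_\mu=\nabla u_\mu\in\Y$. The \emph{dual potential} and the \emph{Brenier
potential} are defined on all of $\Rsp^d$ by
\[
\psi_\mu(y)=\sup_{x\in\X_\mu}\ \sca{x}{y}-u_\mu(x),\qquad
\phi_\mu(x)=\sup_{y\in\Y}\ \sca{x}{y}-\psi_\mu(y).
\]
\end{definition}

\begin{lemma}\label{lem:potentials}
The function $\psi_\mu$ is $M_\X$-Lipschitz, the function $\phi_\mu$ is
convex and $M_\Y$-Lipschitz, and
\begin{equation}\label{eq:FY}
\sca{x}{y}\leq\phi_\mu(x)+\psi_\mu(y)
\qquad\text{for all }x\in\Rsp^d,\ y\in\Y,
\end{equation}
with equality when $x\in\X_\mu$ and $y=T_\mu(x)$.
\end{lemma}

\begin{proof}
Let $x\in\X_\mu$. Since $u_\mu$ lies above its tangent plane at $x$, we
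have $\psi_\mu(T_\mu(x))=\sca{x}{T_\mu(x)}-u_\mu(x)$. Hence
$\phi_\mu(x)\geq u_\mu(x)$, and the reverse inequality follows from the
definition of $\psi_\mu$. This proves the equality case. Each potential is
therefore finite somewhere, and is a supremum of affine functions whose
slopes are bounded by the stated constant. It is thus convex and Lipschitz
with that constant. Inequality \eqref{eq:FY} follows from the definition of
$\phi_\mu$.
\end{proof}

\subsection{Elementary properties}
For $p\geq1$, the distance $\Wass_p(\mu,\nu)$ is the infimum of
$(\int\nr{y-z}^p\dd\gamma(y,z))^{1/p}$ over the couplings $\gamma$ of $\mu$
and $\nu$. We set $\nr{\mu-\nu}_\TV=\abs{\mu-\nu}(\Y)\leq2$. Integrating
$f(z)-f(y)$ against a coupling shows that
\begin{equation}\label{eq:KR}
\abs{\int f\dd(\nu-\mu)}\leq\Lip(f)\,\Wass_1(\mu,\nu)
\end{equation}
for every Lipschitz function $f$. We also have
\begin{equation}\label{eq:compare}
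\Wass_1\leq\Wass_p,\qquad
\Wass_1(\mu,\nu)\leq M_\Y\nr{\mu-\nu}_\TV,\qquad
\Wass_2(\mu,\nu)\leq\nr{T_\mu-T_\nu}_{\LL^2(\rho)}.
\end{equation}
The first inequality is Jensen's. For the second, leave the common part of
$\mu$ and $\nu$ in place, and move the remaining mass
$\frac12\nr{\mu-\nu}_\TV$ by at most $2M_\Y$. For the third, use the
coupling $(T_\mu,T_\nu)_\#\rho$.

\section{H\"older-continuity of the Monge embedding}

We now state the main theorem with an explicit constant.

\begin{theorem}[Stability of Monge maps]\label{th:maps}
For all $\mu,\nu\in\Prob(\Y)$,
\begin{equation}\label{eq:main}
\nr{T_\mu-T_\nu}_{\LL^2(\rho)}^4\leq
2^{d+5}d^2\nr{\rho}_\infty M_\X^dM_\Y^3\ \Wass_1(\mu,\nu).
\end{equation}
Consequently, there is a constant $C$ depending only on $d$, $M_\X$, $M_\Y$
and $\nr{\rho}_\infty$ such that, for all $p\geq1$,
\begin{equation}\label{eq:MDC}
\Wass_2(\mu,\nu)\leq\nr{T_\mu-T_\nu}_{\LL^2(\rho)}\leq
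C\min\Big(\Wass_p(\mu,\nu)^{2/15},\ \nr{\mu-\nu}_\TV^{1/5}\Big).
\end{equation}
\end{theorem}

The next result is a by-product, and plays no role in the proof of
Theorem~\ref{th:maps}. The exponent $1/2$ is due to \cite{DM}. By
\eqref{eq:compare}, it implies the bounds in $\Wass_1^{1/3}$ and
$\nr{\cdot}_\TV^{1/2}$ of \cite[Theorem 3.2]{MDC}.

\begin{theorem}[Stability of potentials]\label{th:potentials}
Let $\X$ be convex with unit volume, let $\rho\equiv1$ on $\X$, and let
$\mu,\nu\in\Prob(\Y)$. Add constants to $u_\mu$ and $u_\nu$ so that
$\int\psi_\mu\dd\mu=\int\psi_\nu\dd\nu=0$. Then
\[
\nr{\phi_\mu-\phi_\nu}_{\LL^2(\rho)}+\nr{\psi_\mu-\psi_\nu}_{\LL^2(\mu+\nu)}
\leq C\,\Wass_1(\mu,\nu)^{1/2},
\]
where $C$ depends only on $d$, $M_\X$ and $M_\Y$.
\end{theorem}

\begin{remark}[Optimality]
For $d\geq2$, the exponent in \eqref{eq:main} is known to be optimal
\cite{Letrouit,Mer,Ford}. One can check this with three atoms and a cube,
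the type of example used for $\Wass_2$ in \cite{OpenAI}. Let $\rho\equiv1$
on $[-\frac12,\frac12]^d$, let $0<a\leq\frac14$, and let $T_\mu$ and $T_\nu$
be the gradients of $\max(\abs{x_1},a)$ and $\max(\abs{x_1},a+ax_2)$. Both
targets give mass $\frac12-a$ to each of $\pm e_1$, where $(e_i)$ is the
canonical basis. The remaining mass $2a$ is at $0$ for $\mu$ and at $ae_2$
for $\nu$, so $\Wass_1(\mu,\nu)\leq2a^2$. The maps differ by at least $1$
where $\abs{x_1}$ lies between $a$ and $a+ax_2$, which is a set of volume
$a/2$. Thus
$\nr{T_\mu-T_\nu}_{\LL^2(\rho)}^4\geq a^2/4\geq\Wass_1(\mu,\nu)/8$.
\end{remark}

\subsection{Proof of Theorem~\ref{th:maps} (Stability of Monge maps)}
We need two lemmas. Throughout, we write
\[
v=\psi_\mu-\psi_\nu,\qquad \Delta_hf(x)=f(x+h)+f(x-h)-2f(x).
\]

\begin{lemma}\label{lem:pointwise}
For all $x\in\X_\mu\cap\X_\nu$ and $h\in\Rsp^d$,
\begin{equation}\label{eq:pointwise}
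\abs{\sca{h}{T_\nu(x)-T_\mu(x)}}\leq
v(T_\nu(x))-v(T_\mu(x))+\Delta_h\phi_\mu(x).
\end{equation}
\end{lemma}

\begin{proof}
Put $y=T_\mu(x)$ and $z=T_\nu(x)$. By \eqref{eq:FY} and its equality case,
\begin{align*}
\sca{x+h}{z}&\leq\phi_\mu(x+h)+\psi_\mu(z),\\
\sca{x-h}{y}&\leq\phi_\mu(x-h)+\psi_\mu(y),\\
\sca{x}{y}&\leq\phi_\nu(x)+\psi_\nu(y),\\
-2\sca{x}{y}&=-2\phi_\mu(x)-2\psi_\mu(y),\\
-\sca{x}{z}&=-\phi_\nu(x)-\psi_\nu(z).
\end{align*}
The sum of these lines is $\sca{h}{z-y}\leq v(z)-v(y)+\Delta_h\phi_\mu(x)$.
The right-hand side does not change when $h$ is replaced by $-h$.
\end{proof}

\begin{lemma}\label{lem:telescope}
If $f:\Rsp\to\Rsp$ is $L$-Lipschitz, then
$\int_a^b\Delta_tf(s)\dd s\leq2Lt^2$ for all $a\leq b$ and $t>0$.
\end{lemma}

\begin{proof}
The function $q(s)=f(s)-f(s-t)$ satisfies $\abs{q}\leq Lt$, and
\[
\int_a^b\Delta_tf(s)\dd s=\int_a^b\big(q(s+t)-q(s)\big)\dd s
=\int_b^{b+t}q(s)\dd s-\int_a^{a+t}q(s)\dd s\leq2Lt^2.\qedhere
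\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:maps}]
Write $W=\Wass_1(\mu,\nu)$. Since $v$ is $2M_\X$-Lipschitz, \eqref{eq:KR}
gives
\begin{equation}\label{eq:first}
\int(v\circ T_\nu-v\circ T_\mu)\dd\rho=\int v\dd(\nu-\mu)\leq2M_\X W.
\end{equation}
Fix a coordinate vector $e_i$ and $t>0$. By convexity,
$\Delta_{te_i}\phi_\mu\geq0$. Applying Lemma~\ref{lem:telescope} on each
line parallel to $e_i$, we get
\[
\int\Delta_{te_i}\phi_\mu\dd\rho
\leq\nr{\rho}_\infty\int_{[-M_\X,M_\X]^d}\Delta_{te_i}\phi_\mu(x)\dd x
\leq Kt^2,\qquad K:=2M_\Y(2M_\X)^{d-1}\nr{\rho}_\infty.
\]
We now integrate \eqref{eq:pointwise} with $h=te_i$, divide by $t$ and
optimize:
\[
\int\abs{\sca{e_i}{T_\nu-T_\mu}}\dd\rho
\leq\inf_{t>0}\Big(\frac{2M_\X W}{t}+Kt\Big)=2\sqrt{2M_\X KW}.
\]
Each coordinate of $T_\nu-T_\mu$ is at most $2M_\Y$ in absolute value, so
\[
\nr{T_\nu-T_\mu}_{\LL^2(\rho)}^2
\leq2M_\Y\sum_{i=1}^d\int\abs{\sca{e_i}{T_\nu-T_\mu}}\dd\rho
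\leq4dM_\Y\sqrt{2M_\X KW}.
\]
Squaring gives \eqref{eq:main}. Since $W\leq2M_\Y$, we have
$W^{1/4}\leq(2M_\Y)^{1/4-\alpha}W^\alpha$ for $\alpha=\frac2{15}$ and
$\alpha=\frac15$, and \eqref{eq:MDC} follows from \eqref{eq:compare}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:potentials} (Stability of potentials)}
We apply the same two lemmas on the segment between two points of $\X$, and
then average over the endpoints, as in the usual proof of the Poincar\'e
inequality on a convex set. The symbol $\lesssim$ hides constants depending
only on $d$, $M_\X$ and $M_\Y$.

Set $W=\Wass_1(\mu,\nu)$, $w=\phi_\nu-\phi_\mu$ and
$g=v\circ T_\nu-v\circ T_\mu$. By Lemma~\ref{lem:potentials}, at each point
of $\X_\mu\cap\X_\nu$ the vectors $T_\mu$ and $T_\nu$ are subgradients of
$\phi_\mu$ and $\phi_\nu$, and
\begin{equation}\label{eq:sandwich}
v\circ T_\mu\leq w\leq v\circ T_\nu,\qquad 0\leq g\leq4M_\X M_\Y.
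\end{equation}
For every Borel function $F\geq0$ on $\X$ and every $s\in[0,1]$,
\begin{equation}\label{eq:average}
\int_\X\int_\X F((1-s)x+sx')\dd x\dd x'\leq2^d\int_\X F(x)\dd x.
\end{equation}
Indeed, it suffices to change variables in whichever of $x,x'$ has a
coefficient at least $\frac12$, and to use the convexity of $\X$.

Take for $F$ the indicator function of $\X\setminus(\X_\mu\cap\X_\nu)$. We
see that for almost every pair $x\neq x'$, almost every point of the
segment $[x,x']$ belongs to $\X_\mu\cap\X_\nu$. For such a pair, write
$x'=x+\ell e$ with $\nr{e}=1$ and $0<\ell\leq2M_\X$. The Lipschitz function
$s\mapsto w(x+se)$ has derivative $\sca{e}{(T_\nu-T_\mu)(x+se)}$ for almost
every $s\in[0,\ell]$. Lemmas~\ref{lem:pointwise} and~\ref{lem:telescope},
with $h=te$, give
\[
\abs{w(x')-w(x)}\leq\frac1t\int_0^\ell g(x+se)\dd s+2M_\Y t
\qquad\text{for all }t>0.
\]
Optimizing in $t$ and squaring, we obtain
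\[
\abs{w(x')-w(x)}^2\leq16M_\X M_\Y\int_0^1g((1-s)x+sx')\dd s.
\]
We integrate in $(x,x')$ and use \eqref{eq:average} and \eqref{eq:first}:
\[
\int w^2\dd\rho-\Big(\int w\dd\rho\Big)^2
=\frac12\int_\X\int_\X\abs{w(x')-w(x)}^2\dd x\dd x'
\lesssim\int g\dd\rho\lesssim W.
\]
By \eqref{eq:sandwich} and the normalization, $\int w\dd\rho$ lies between
$\int v\dd\mu=\int\psi_\nu\dd(\nu-\mu)$ and
$\int v\dd\nu=\int\psi_\mu\dd(\nu-\mu)$. Its absolute value is therefore at
most $M_\X W$, by \eqref{eq:KR}. Since $W\leq2M_\Y$, this proves
$\int w^2\dd\rho\lesssim W$. Finally, \eqref{eq:sandwich} shows that
$\abs{v\circ T_\mu}$ and $\abs{v\circ T_\nu}$ are at most $\abs{w}+g$, and
that $g^2\lesssim g$. Hence
\[
\int v^2\dd(\mu+\nu)\leq2\int(\abs{w}+g)^2\dd\rho
\lesssim\int(w^2+g)\dd\rho\lesssim W,
\]
which completes the proof.\qed

\section{Conclusion}
The bi-H\"older continuity of the Monge embedding, with the optimal
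exponent for $\Wass_1$, follows from the Fenchel--Young inequality and from
the fact that the second difference of a Lipschitz function has an integral
of second order. Convexity of the source domain was used only for the
potentials. We do not know whether an equally short argument gives the
sharp exponent $1/3$ for $\Wass_2$ on convex bodies.

\end{document}
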